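# Aggressive Screening Rules and the Polyhedrality of the Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggressive screening replaces the duality gap, in the radius of a safe sphere, by the recently observed decrease of the objective. We ask whether this decrease controls the motion of the dual iterates, whatever the design matrix and the order in which the solver visits the groups. For least squares with a semialgebraic group norm, we show that it does if and only if the norm is polyhedral. For a polyhedral penalty, the constant does not depend on the number of iterations, and the result holds for every smooth, strongly convex loss. For all other semialgebraic norms, the constant grows linearly with the number of iterations, which is the fastest possible growth. This already happens for a Group Lasso with six observations and four groups. For proximal gradient descent with any convex separable penalty, we show that giving the rule an expiry date makes it lossless.

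## 1 Introduction

A safe screening rule discards variables of a sparse problem by enclosing the dual solution in a small region [2]. The Gap Safe sphere [3, 12] obtains such a region from the duality gap. Ndiaye, Fercoq and Salmon [13] developed this technique for general separable penalties, with guarantees that hold for every converging solver.

They also proposed a heuristic. Since the duality gap can be pessimistic, they replace it by the decrease of the objective over the last $s$ iterations. This *aggressive* rule speeds up their Lasso experiments, but it was not analyzed. It cannot be safe, because a solver may stall far from the optimum. Its rationale is a weaker belief: while the objective barely moves, the dual iterates barely move, so a discarded group will not be needed soon. We determine when this belief is correct. Our contributions are as follows.

- For polyhedral penalties and smooth, strongly convex losses, we bound the squared distance between any two dual iterates by a constant times the decrease of the objective between them. The constant is independent of the entries of the design matrix, of the working sets and of the number of iterations. This extends an inequality of Kirchheim, Kopecká and Müller [7] from orthogonal projections to nonlinear iterations.
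- We prove a converse. If the group norm has a single point of positive curvature in some planar section, the best constant over $s$ iterations lies between $\frac12\lfloor s/2\rfloor$ and $s$. Among semialgebraic norms, these two cases are exhaustive.
- For proximal gradient descent, we show that the aggressive sphere contains the next $2s$ dual iterates. Hence $O(\log k)$ screening tests suffice for $k$ iterations, and no iterate is altered.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathcal B(c,r)$ is a closed ball. A *flat* is an affine subspace. For a flat $A$, we write $\Pi_A$ for the orthogonal projector onto its direction space, $\Pi_A^\perp=\mathrm{Id}-\Pi_A$, and $v\perp A$ when $\Pi_Av=0$. A convex function $f$ is $\nu$-smooth if $\nabla f$ is $\nu$-Lipschitz, in which case
$$f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac1{2\nu}\|\nabla f(z')-\nabla f(z)\|^2 .\tag{1}$$

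## 2 General framework

We minimize
$$P(\beta)=f(X\beta)+\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}\Omega_g(\beta_g),$$
where $X\in\mathbb R^{n\times p}$, the loss $f$ is convex and $\nu$-smooth, and each $\Omega_g$ is proper, closed and convex. We assume that a minimizer $\hat\beta$ exists. For iterates $\beta_k\in\operatorname{dom}\Omega$, set
$$P_k=P(\beta_k),\qquad \mathcal E_k=P_k-P(\hat\beta),\qquad \theta_k=-\nabla f(X\beta_k).$$
Dual feasibility plays no role here, so we do not rescale $\theta_k$.

### 2.1 The aggressive sphere

Let $\beta_g^\star$ be a point where $\partial\Omega_g$ has nonempty interior, such as $0$ for a norm. With delay $s$, the aggressive test discards the group $g$ at iteration $k$ when
$$X_g^\top\mathcal B(\theta_k,r_k)\subset\operatorname{int}\partial\Omega_g(\beta_g^\star),\qquad r_k=\sqrt{2\nu(P_{k-s}-P_k)} .\tag{2}$$

**Definition 1.** A run is *$C$-stable* if
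$$\|\theta_l-\theta_k\|^2\le 2C\nu\,(P_k-P_l)\quad\text{for all }k\le l.\tag{3}$$

Stability is what justifies the test. Suppose that $g$ passes (2), and that $X_g^\top\theta_l\notin\operatorname{int}\partial\Omega_g(\beta_g^\star)$ at a later iteration $l$. Then $\|\theta_l-\theta_k\|>r_k$, and (3) gives
$$P_k-P_l>\tfrac1C\,(P_{k-s}-P_k).\tag{4}$$
Thus an elimination can be contradicted only after the solver has repeated a fixed fraction of the progress on which it was based.

**Definition 2.** A *working set descent* is a sequence in which $\beta_k$ minimizes $P$ over a set $S_k\subset\mathcal G$ of groups, the other groups being fixed at their values in $\beta_{k-1}$. The sets $S_k$ are arbitrary.

This includes exact block coordinate descent in any order. It also allows any groups to be frozen along the way.

**Lemma 1.** *Every working set descent satisfies $\|\theta_l-\theta_k\|^2\le2(l-k)\nu(P_k-P_l)$.*

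*Proof.* Optimality of $\beta_i$ gives $\Omega(\beta_{i-1})-\Omega(\beta_i)\ge\langle\theta_i,X(\beta_{i-1}-\beta_i)\rangle$. Adding (1) yields $\|\theta_i-\theta_{i-1}\|^2\le2\nu(P_{i-1}-P_i)$. Sum over $i$ and apply Cauchy–Schwarz. ∎

The question is whether the factor $l-k$ can be removed. Fix a norm $N$ on $\mathbb R^q$, a number $G$ of groups and a number $n$ of observations, and consider
$$P(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{g=1}^GN(\beta_g).$$
A regularization parameter can be absorbed in $X$. Let $C_s$ be the smallest constant such that $\|\theta_s-\theta_0\|^2\le2C_s(P_0-P_s)$ for all $X$, all $y$ and all working set descents.

**Theorem 1.** *Let $N$ be a semialgebraic norm on $\mathbb R^q$, and let $G\ge4$ and $n\ge2q+2$.*

1. *If $N$ is polyhedral, then $\sup_sC_s<\infty$.*
2. *Otherwise, $\frac12\lfloor s/2\rfloor\le C_s\le s$ for every $s\ge 1$.*

We prove more general forms of the two parts in Sections 3 and 4.

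### 2.2 Examples

**Polyhedral penalties.** Section 3 covers the Lasso, the $\ell_1/\ell_\infty$ norm, sign and box constraints, and hinge penalties. It covers the Elastic net once the quadratic term is moved into the loss. Separability is not needed, so the fused Lasso and the sorted $\ell_1$ norm are also included.

**Curved norms.** We call $N$ *curved* if its restriction to some plane has a nonzero point near which $N^2$ is of class $C^2$ with positive definite Hessian. For $q\ge2$, examples are the $\ell_r$ norms with $1<r<\infty$, the Sparse-Group Lasso norm and the nuclear norm. Section 4 covers all curved norms.

## 3 Stability for polyhedral penalties

We interpret the decrease of the objective as the cost of a path, in a geometry where moving orthogonally to certain hyperplanes is cheap near them. We then bound this cost from below by induction, replacing the hyperplanes by flats of smaller and smaller dimension.

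### 3.1 The work of a path

Let $E$ be a Euclidean space, let $\kappa\ge1$, and let $T:E\to E$ satisfy
$$\|Tz-Tz'\|\le\|z-z'\|,\qquad\|z-z'\|^2\le\kappa\,\langle Tz-Tz',z-z'\rangle .\tag{5}$$
Let $\mathcal F$ be a nonempty family of at most $K$ flats of $E$, all of dimension $d$. Put $\rho(x)=\min_{A\in\mathcal F}\operatorname{dist}(x,A)$ and
$$|v|_x=\inf\Big\{\sum_{A\in\mathcal F}\operatorname{dist}(x,A)\|v_A\|:\ v=\sum_{A\in\mathcal F}v_A,\ v_A\perp A\Big\}.$$
This is a seminorm on the span of the normal spaces, and it is $+\infty$ elsewhere. It satisfies $|v|_x\ge\rho(x)\|v\|$.

For a polygonal path $z:[0,1]\to E$, write $x(t)=Tz(t)$ and define the *work*
$$W(a,b)=\int_a^b|\dot z(t)|_{x(t)}\,dt,\qquad W=W(0,1).$$

**Proposition 1.** *There is an absolute constant $c$ such that, with $n=d+1$, every polygonal path satisfies*
$$\|z(1)-z(0)\|^2\le(2n\kappa)^{cn}(nK)^{2^{n+1}}\,W .$$

The proof needs two lemmas. In them $d\ge1$, and $\alpha\lesssim\alpha'$ means $\alpha\le(2d\kappa)^{c}\alpha'$ for some absolute constant $c$.

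### 3.2 Lowering the dimension

For each ordered pair $A,B\in\mathcal F$, take a singular value decomposition of $\Pi_B^\perp$ on the direction space of $A$. It gives an orthonormal basis $u_1,\dots,u_d$ of that space with $\Pi_B^\perp u_i=\sigma_i\bar u_i$, where $1\ge\sigma_1\ge\dots\ge\sigma_d\ge0$. The vectors $\bar u_i$ with $\sigma_i>0$ are orthonormal and orthogonal to $B$. For these indices and any $b\in B$, define
$$L^i_{AB}=\{a\in A:\langle\bar u_i,a-b\rangle=0\}.$$
Since $\Pi_A\bar u_i=\sigma_iu_i$, this is a hyperplane of $A$ with normal $u_i$.

Let $\mathcal F'$ be the family of all these flats. If there are none, let it consist of one hyperplane of one member of $\mathcal F$. So $\mathcal F'$ has at most $dK^2$ flats of dimension $d-1$, each contained in a member of $\mathcal F$. We write $\rho'$ and $|\cdot|'_x$ for the associated quantities. Note that $\rho'\ge\rho$.

**Lemma 2.** *Let $x,v\in E$ and $A,B\in\mathcal F$.*

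1. *If $\operatorname{dist}(x,A)\le h$ and $\operatorname{dist}(x,B)\le h$, then $|(\Pi_A-\Pi_B)v|'_x\lesssim h\|v\|$.*
2. *If $\operatorname{dist}(x,A)\le2\rho(x)$, then $|\Pi_Av|'_x\lesssim|v|_x$.*
3. *If $v\perp A$, then $|v|'_x\lesssim(\operatorname{dist}(x,A)+\rho'(x))\|v\|$.*

*Proof.* 1. Let $a$ be the projection of $x$ onto $A$. For $\sigma_i>0$,
$$\sigma_i\operatorname{dist}(x,L^i_{AB})\le h+|\langle\bar u_i,a-b\rangle|\le h+\operatorname{dist}(a,B)\le3h .$$
Write $\Pi_A-\Pi_B=\Pi_A\Pi_B^\perp-\Pi_A^\perp\Pi_B$. We have $\Pi_A\Pi_B^\perp v=\sum_i\sigma_i\langle\bar u_i,v\rangle u_i$ and $u_i\perp L^i_{AB}$, so this term costs at most $3dh\|v\|$.

Since $A$ and $B$ have the same dimension, $\|\Pi_A^\perp\Pi_B\|=\|\Pi_B^\perp\Pi_A\|=\sigma_1$. The second term therefore vanishes if $\sigma_1=0$. Otherwise it is orthogonal to $L^1_{AB}$ and costs at most $3h\|v\|$.

2\. If $v=\sum_Bv_B$ with $v_B\perp B$, then $\Pi_Av=\sum_B(\Pi_A-\Pi_B)v_B$. Apply part 1 to each term with $h=2\operatorname{dist}(x,B)$.

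3\. Let $L\in\mathcal F'$ be nearest to $x$, and let $B\in\mathcal F$ contain $L$. Then $v=\Pi_B^\perp v+(\Pi_B-\Pi_A)v$. The first term is orthogonal to $L$, and part 1 bounds the second. ∎

The next lemma is the main step. Far from $\mathcal F'$, a path may switch arbitrarily often between flats of $\mathcal F$, but the effects of these switches nearly cancel in pairs.

**Lemma 3.** *Assume that $W<\infty$ and that $\rho(x(t))>0$ for all $t$. Let $r=\rho'(x(0))$, and assume that $\|z(t)-z(0)\|\le r/4$ for all $t$. Then*

1. *$\|z(b)-z(a)\|^2\lesssim K^2\,W(a,b)$ for all $a<b$;*
2. *if $\|z(1)-z(0)\|=r/4$, then $|z(1)-z(0)|'_{x(0)}\lesssim K^2\,W$.*

*Proof.* Write $|\cdot|'=|\cdot|'_{x(0)}$. Since $\|x(t)-x(0)\|\le r/4$,
$$r\|v\|\le|v|',\qquad \tfrac34|v|'\le|v|'_{x(t)}\le\tfrac54|v|' .\tag{6}$$
Let $\Lambda\ge1$ be the smallest number such that $\|z(b)-z(a)\|^2\le\Lambda W(a,b)$ for all $a<b$. It is finite because $\rho$ has a positive minimum along the path. We will show that $\Lambda\lesssim K\sqrt\Lambda$.

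Fix $a<b$ and put
$$\Delta z=z(b)-z(a),\quad\Delta x=x(b)-x(a),\quad D=\|\Delta z\|,\quad w=W(a,b),\quad R=\max_{[a,b]}\rho(x(t)).$$
The function $\rho(x(t))$ is $1$-Lipschitz with respect to the arc length of $z$. Next to its maximum there is thus an arc of length $\frac12\min(D,R)$ on which it is at least $R/2$. Hence
$$w\ge\tfrac14R\min(D,R).$$
If $R\ge4D$, then $D^2\le w$. In the next four steps we assume $R<4D$, so that $R^2\le16w$.

*Step 1: tracking a nearby flat.* Let $t_0=a$, and let $A_0\in\mathcal F$ be nearest to $x(a)$. Let $t_i$ be the first time in $(t_{i-1},b]$, if any, at which $\operatorname{dist}(x(t),A_{i-1})=2\rho(x(t))$. Let $A_i$ be nearest to $x(t_i)$, and put $h_i=\rho(x(t_i))$.

On $[t_{i-1},t_i]$, the function $\phi(t)=\operatorname{dist}(x(t),A_{i-1})$ goes from $h_{i-1}$ to $2h_i$, and $|\dot z|_x\ge\frac12\phi|\dot\phi|$. Therefore $4W(t_{i-1},t_i)\ge4h_i^2-h_{i-1}^2$. Summing and using $h_0^2\le16w$ gives
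$$\sum_{i\ge0}h_i^2\le23w .\tag{7}$$
In particular there are finitely many switches, say $m$. Let $A(t)$ be the current flat, and put $D_i=\Pi_{A_i}-\Pi_{A_{i-1}}$. Lemma 2 and (6) give
$$|D_iv|'\lesssim h_i\|v\|,\qquad|\Pi_{A(t)}\dot z(t)|'\lesssim|\dot z(t)|_{x(t)} .\tag{8}$$

*Step 2: the tangential part of $\Delta z$.* Summation by parts gives
$$\Pi_{A_m}\Delta z=\int_a^b\Pi_{A(t)}\dot z(t)\,dt+\sum_{i=1}^mD_i\big(z(t_i)-z(a)\big).\tag{9}$$
Form the connected multigraph on the visited flats in which edge $i$ joins $A_{i-1}$ to $A_i$ and has weight $h_i$. Take a minimum spanning tree $\mathcal T$. Each $D_i$ is a signed sum of the $D_e$ along the tree path from $A_{i-1}$ to $A_i$. By minimality, every edge $e$ on this path has $h_e\le h_i$.

Fix $e\in\mathcal T$, and let $n_e$ be the number of switches whose tree path uses $e$. By (7), $n_eh_e^2\le23w$. These are the switches that cross the cut obtained by removing $e$ from $\mathcal T$, so their signs alternate.

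The sum in (9) therefore equals $\sum_{e\in\mathcal T}D_ev_e$, where $v_e$ is an alternating sum of $n_e$ vectors $z(t_i)-z(a)$. Pair consecutive terms, starting from the last. This writes $v_e$ as a signed sum of at most $n_e$ increments of $z$ over non-overlapping subintervals of $[a,b]$. By Cauchy–Schwarz, $\|v_e\|\le\sqrt{n_e\Lambda w}$. With (8), we obtain
$$|\Pi_{A_m}\Delta z|'\lesssim w+\sum_{e\in\mathcal T}h_e\sqrt{n_e\Lambda w}\lesssim K\sqrt\Lambda\,w .\tag{10}$$

*Step 3: the normal part of $\Delta x$.* For $e\in\mathcal T$, consider the difference of the projections onto $A_e$ and $A_{e-1}$. This affine map has norm at most $3h_e$ at $x(t_e)$. Its linear part satisfies $\|D_e\|\lesssim h_e/r$, by (6) and (8). So its value at $x(a)$ has norm $\lesssim h_e$. Following the tree from $A_0$ to $A_m$ and using (7),
$$\operatorname{dist}(x(a),A_m)\lesssim h_0+\sum_{e\in\mathcal T}h_e\lesssim\sqrt{Kw}.$$
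Also $\operatorname{dist}(x(b),A_m)\le2R\le8\sqrt w$. Hence
$$\|\Pi_{A_m}^\perp\Delta x\|\lesssim\sqrt{Kw}.\tag{11}$$

*Step 4: monotonicity.* By (5), (6), (10) and (11),
$$D^2\le\kappa\langle\Delta x,\Delta z\rangle\le\kappa D\big(\|\Pi_{A_m}\Delta z\|+\|\Pi_{A_m}^\perp\Delta x\|\big)\lesssim\frac Dr\,K\sqrt\Lambda\,w+D\sqrt{Kw}.$$
Since $D\le r$ and $D\le\sqrt{\Lambda w}$, we get $D^2\lesssim K\sqrt\Lambda\,w$.

The last bound also holds when $R\ge4D$. Hence $\Lambda\lesssim K\sqrt\Lambda$, which proves part 1.

For part 2, take $a=0$ and $b=1$, so that $4D=r$. If $R\ge r$, then $\rho\ge r/2$ and $\rho'\le5r/4$ along the whole path. Part 3 of Lemma 2 then gives $|\dot z|'\lesssim|\dot z|_x$, and we integrate.

If $R<r$, then (10) gives $|\Pi_{A_m}\Delta z|'\lesssim K^2W$. Part 3 of Lemma 2, applied at $x(1)$, gives $|\Pi_{A_m}^\perp\Delta z|'\lesssim rD=4D^2\lesssim K^2W$. ∎

*Proof of Proposition 1.* We construct constants $\Gamma_d(K)\ge1$, independent of $E$, such that $\|z(1)-z(0)\|^2\le\Gamma_d(K)W$. We may assume $W<\infty$.

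Let $d=0$ and $\ell=\|x(1)-x(0)\|$. We have $W\ge\int\rho(x)\|\dot x\|\,dt$. Project the path $x$ and the points of $\mathcal F$ onto a line through $x(0)$ and $x(1)$. In a segment of length $\ell$, the points at distance more than $u$ from $K$ given points have measure at least $\ell-2Ku$. Integrating in $u$ gives $W\ge\ell^2/(4K)$. By (5), we can take $\Gamma_0(K)=4\kappa^2K$.

Let $d\ge1$. We may assume that $\rho>0$ along the path. Indeed, we can pass to $E\times\mathbb R$, with the map $(z,u)\mapsto(Tz,u)$, the flats $A\times\{0\}$ and the path $(z(t),\varepsilon)$. By dominated convergence, the upper limit of the new work as $\varepsilon\to0$ is at most $W$.

Cut the path as follows: a piece starting at time $a$ ends when $\|z(t)-z(a)\|$ first reaches $\rho'(x(a))/4$. There are finitely many pieces, and only the last can be incomplete. Replace each complete piece by its chord. The bounds (6) also hold on the chord. By part 2 of Lemma 3, the chords thus form a path whose work with respect to $\mathcal F'$ is $\lesssim K^2W$. Apply the induction hypothesis to this path, and part 1 of Lemma 3 to the last piece. This shows that we can take
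$$\Gamma_d(K)=(2d\kappa)^cK^2\,\Gamma_{d-1}(dK^2).$$
After $j$ steps of this recursion, the family has at most $(nK)^{2^j}/n$ flats. Multiplying the factors gives the stated bound. ∎

### 3.3 From paths to solvers

**Proposition 2.** *Let $\Omega$ be a polyhedral convex function, separable or not. There is an integer $K$, depending only on $\Omega$, with the following property. For every $X\in\mathbb R^{n\times p}$ and every $\nu$-smooth, $(\nu/\kappa)$-strongly convex $f$, every working set descent is $C$-stable with*
$$C=(2n\kappa)^{cn}(nK)^{2^{n+1}} .$$
*If $\Omega$ is separable over coordinates, $K$ can be taken as the total number of affine pieces of its summands. For the Lasso, $K=2p$.*

*Proof.* Dividing $P$ by $\nu$, we assume $\nu=1$. Then $T=\nabla f$ satisfies (5). We also assume $X\neq0$.

Write $\Omega(\beta)=\max_i(\langle\xi_i,\beta\rangle+\gamma_i)$ on a polyhedron $\{\beta:\langle a_l,\beta\rangle\le b_l\text{ for all }l\}$. The signs of the linear forms $\xi_i-\xi_{i'}$, of the forms $a_l$ and of the coordinates partition $\mathbb R^p$ into finitely many conic cells. Let $U$ be the finite set of unit generators of the one-dimensional cells. It contains the coordinate vectors. The closure of each cell is a pointed cone generated by elements of $U$.

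Let $\mathcal F$ consist of the hyperplanes
$$H_{u,i}=\{x\in\mathbb R^n:\langle x,Xu\rangle+\langle\xi_i,u\rangle=0\},\qquad u\in U,\ Xu\ne0.$$
Their number is bounded in terms of $\Omega$ alone. Let $\mathsf d(\beta,\beta')$ be the infimum of the work over polygonal paths from $X\beta$ to $X\beta'$. It satisfies the triangle inequality. It is also continuous, because short moves along coordinates have small work. We claim that
$$\mathsf d(\beta_{k-1},\beta_k)\le P_{k-1}-P_k .\tag{12}$$

Let $Q$ be a compact box containing $\beta_{k-1}$ and $\beta_k$, in which the groups outside $S_k$ are fixed. Let $b$ minimize $P$ over the nonempty compact set
$$\mathcal C=\{\beta\in Q:\ \mathsf d(\beta_{k-1},\beta)+P(\beta)\le P_{k-1}\}.$$
Suppose that $P(b)>P_k$. Then $\beta_k-b$ is a descent direction at $b$ for the restriction of $P$ to $Q$. The directional derivative of this restriction is finite and linear on the closure of the cell containing $\beta_k-b$. So some $u\in U$ is also a feasible descent direction.

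On a short segment $[b,b+tu]$, the penalty is affine with some slope $\langle\xi_i,u\rangle$. The derivative of $P$ along the segment is $\langle x,Xu\rangle+\langle\xi_i,u\rangle<0$, where $x$ is the current value of $\nabla f$. If $Xu\neq0$, its absolute value is $\operatorname{dist}(x,H_{u,i})\|Xu\|\ge|Xu|_x$. If $Xu=0$, the segment has zero work. In both cases $b+tu\in\mathcal C$, which contradicts the choice of $b$.

Hence $b$ and $\beta_k$ both minimize $P$ on $Q$. Strict convexity of $f$ gives $Xb=X\beta_k$, and (12) follows. Summing gives $\mathsf d(\beta_k,\beta_l)\le P_k-P_l$. Since $\|\theta_l-\theta_k\|\le\|X\beta_l-X\beta_k\|$, Proposition 1 with $d=n-1$ yields (3).

If $\Omega$ is separable over coordinates, so are the directional derivatives above. The signed coordinate vectors can then replace $U$, with one hyperplane per affine piece. ∎

**Remark 1.** The constant is very large, and we do not suggest inflating the radius by it. Its value lies in its uniformity: no conditioning of $X$, non-degeneracy margin or convergence rate enters the bound.

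## 4 How far can the dual iterates drift with a curved norm?

A string pulled between two points guides a bead along the segment joining them. With a curved norm, the direction of this segment can vary continuously. We use two groups to form such a string, and we keep it nearly tangent to a level set of the objective. The solver then slides along the level set.

**Proposition 3.** *If $N$ is curved, $G\ge4$ and $n\ge2q+2$, then $C_s\ge\frac12\lfloor s/2\rfloor$.*

*Proof.* We can pad $X$ with zeros and repeat a step, so we take $G=4$, $n=2q+2$ and $s=2m$ with $m\ge 1$.

*Coordinates.* Identify $\mathbb R^2$ with $\mathbb C$. Normalize the point of positive curvature to have norm one, and complete it to a basis of its plane that is orthonormal for the Hessian of $N^2/2$ at that point. This gives a linear embedding $\iota:\mathbb C\to\mathbb R^q$ for which $N_0=N\circ\iota$ has $N_0(1)=1$, and $N_0^2/2$ has the identity as Hessian at $1$. By homogeneity its gradient at $1$ is $1$.

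Let $N_0^*$ be the dual norm. The gradient of $(N_0^*)^2/2$ is the local inverse of the gradient of $N_0^2/2$. Thus, as $v\to1$,
$$N_0(v)^2=|v|^2+o(|v-1|^2),\quad N_0^*(v)^2=|v|^2+o(|v-1|^2),\quad N_0(v)\nabla N_0(v)=v+o(|v-1|).\tag{13}$$

*A limit problem.* Fix $\alpha>1$. For $\varepsilon>0$, $\lambda=\alpha/\varepsilon$ and $\lambda'>\lambda$, define on $\mathbb C^2$
$$F(w,z)=\tfrac12|w|^2+\lambda'N_0(w-z)+\lambda N_0\big((1-i\varepsilon)w-z\big).$$
Let $w_k=-i(1-i\varepsilon)^{-k}$. We claim that, for $\varepsilon$ small, $\lambda'$ close to $\lambda$ and $1\le k\le m$,
$$\operatorname*{argmin}_wF(w,w_{k-1})=\{w_k\},\qquad\operatorname*{argmin}_zF(w_k,z)=\{w_k\}.\tag{14}$$

The second identity follows from the triangle inequality, which gives $F(w,z)\ge F(w,w)+(\lambda'-\lambda)N_0(w-z)$.

For the first, the function $F(\cdot,w_{k-1})$ is strongly convex. At $w_k$, its last term vanishes and $w_k-w_{k-1}=i\varepsilon w_k$. With $\xi=\nabla N_0(iw_k)$, the optimality condition therefore reads
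$$N_0^*\Big(\frac{\lambda'\xi+w_k}{\lambda(1+i\varepsilon)}\Big)\le1 .$$
By continuity, it suffices to prove strict inequality for $\lambda'=\lambda$.

Let $\varepsilon\to0$ with $m$ fixed. Then $iw_k=1+O(\varepsilon)$ and $|w_k|^2=1-k\varepsilon^2+o(\varepsilon^2)$. By (13), $\xi=iw_k+o(\varepsilon)$, so $\langle\xi,w_k\rangle=o(\varepsilon)$. Since $N_0^*(\xi)=1$, (13) also gives $|\xi|^2=1+o(\varepsilon^2)$. The vector $v=(\xi+\varepsilon w_k/\alpha)/(1+i\varepsilon)$ equals $1+O(\varepsilon)$, and so
$$N_0^*(v)^2=\frac{1+\varepsilon^2/\alpha^2}{1+\varepsilon^2}+o(\varepsilon^2)<1$$
for small $\varepsilon$. This proves (14).

Alternating minimization thus takes $(w_0,w_0)$ to $(w_m,w_m)$ in $2m$ steps. We have $F(w_k,w_k)=\frac12|w_k|^2+\alpha N_0(iw_k)$. By (13),
$$\frac{|w_m-w_0|^2}{2\big(F(w_0,w_0)-F(w_m,w_m)\big)}=\frac{m^2\varepsilon^2+o(\varepsilon^2)}{(1+\alpha)m\varepsilon^2+o(\varepsilon^2)}\longrightarrow\frac m{1+\alpha}.\tag{15}$$

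*Realization by least squares.* Fix $\varepsilon$ and $\lambda'$ as above. Let $J:\mathbb R^q\to\mathbb C$ be a linear surjection, and let $M>0$. Set $w=MJ\beta_{(1)}$ and $z=MJ\beta_{(2)}$, where $\beta_{(g)}$ denotes group $g$. Take $y=0$ and
$$X\beta=\Big(w,\ \ M\big[\iota(w-z)-\beta_{(3)}/\lambda'\big],\ \ M\big[\iota((1-i\varepsilon)w-z)-\beta_{(4)}/\lambda\big]\Big)\in\mathbb R^{2+2q}.$$
Let $F_M(w,z)$ be the minimum of $P$ for given $(w,z)$. The penalties of the first two groups contribute $O(1/M)$ to it. The last two groups contribute Moreau envelopes of $\lambda'N$ and $\lambda N$ with parameter $M^{-2}$. So the finite convex functions $F_M$ converge to $F$ pointwise as $M\to\infty$, hence locally uniformly.

Start at a point attaining $F_M(w_0,w_0)$, and alternate the working sets $\{1,3,4\}$ and $\{2,3,4\}$. This is alternating minimization of $F_M$, and $P=F_M$ at every iterate. The minimizers in (14) are unique. By convexity and induction on the step, the first $2m$ pairs $(w,z)$ and their objective values converge to those of the limit problem.

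The first two coordinates of $\theta$ are $-w$. So $C_{2m}$ is at least the left side of (15). Let $\varepsilon\to0$ and then $\alpha\to1$. ∎

*Proof of Theorem 1.* Part 1 is Proposition 2 with $\kappa=1$. The upper bound in part 2 is Lemma 1.

For the lower bound we use a theorem of Klee [8]: a convex body with the origin in its interior is a polytope if all its two-dimensional sections through the origin are polygons. Hence some planar section of the unit ball of $N$ is not a polygon. Its boundary is semialgebraic, so it consists of finitely many points and analytic arcs. One of these arcs is not a segment, and so has a point of positive curvature. Thus $N$ is curved, and Proposition 3 applies. ∎

**Remark 2 (The sphere is left quickly).** Continue the construction for $2j$ more steps. Up to the errors that vanish in the limits above, the sphere at $k=s=2m$ has $r_k^2=(1+\alpha)m\varepsilon^2$, while $\|\theta_{k+2j}-\theta_k\|^2\ge j^2\varepsilon^2$. So the dual iterates can leave the aggressive sphere within $2\sqrt s+2$ steps.

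**Remark 3 (One group at a time).** The limit argument is unchanged if each subproblem is solved to accuracy $1/M$ in objective value. Finitely many cyclic block updates achieve this [17]. So no uniform constant exists for block coordinate descent in arbitrary order either, already for a Group Lasso with $n=6$ and four groups of size two.

**Remark 4 (Strong convexity is needed).** Take for $N$ the Euclidean norm of $\mathbb R^2$, drop the penalty on the first two groups, and minimize out the last two. This gives a problem with $p=4$, $\Omega=0$ and a $1$-smooth convex loss, namely a square plus two planar Huber functions. The same lower bound holds for it. The dependence on $\kappa$ in Proposition 2 therefore cannot be removed.

**Related works.** For the quadratic loss and $\Omega=0$, a working set descent is a product of orthogonal projections applied to the residual. In that setting, inequality (3) is due to Sakai [14] for quasi-periodic orders. For arbitrary orders in finite dimension it is due to Kirchheim, Kopecká and Müller [6, 7]. No constant independent of the dimension exists [9].

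The proof in [7] uses Whitney extension to build a potential whose gradient is tangent to the subspaces. That method should also give a finite constant for polyhedral penalties with the quadratic loss. It relies on the steps of $\theta_k$ being orthogonal to the subspaces, which fails for other losses, whereas our proof only uses (5). The passage from $\mathcal F$ to $\mathcal F'$ is inspired by Mostowski's Lipschitz stratifications [11].

In the screening literature, improvements of the Gap Safe sphere, such as [10, 16], aim to enclose the dual solution. We know of no earlier analysis of the aggressive sphere, and of no earlier separation between polyhedral and curved penalties in inequality (3).

## 5 Acceleration strategies

**Safeguarded radius.** The authors of [13] also suggest replacing $P_{k-s}-P_k$ by $(1-\eta)(P_{k-s}-P_k)+\eta\,\mathrm{Gap}_k$, where $\mathrm{Gap}_k\ge\mathcal E_k$ is a duality gap. On a $C$-stable run, the argument for (4) shows that an elimination contradicted at iteration $l$ implies $\mathcal E_l\le(1-\eta/C)\mathcal E_k$. If the test is repeated only after a contradiction, it is run at most $1+(C/\eta)\log(\mathcal E_0/\epsilon)$ times before an accuracy $\epsilon<\mathcal E_0$ is reached. This resembles the progress guarantee of Blitz [4]. Under the assumptions of Proposition 2, it holds for any order of the updates.

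**Proximal gradient descent.** The obstruction of Section 4 disappears for the iteration
$$\beta_{k+1}=\operatorname{prox}_{\tau\Omega}(\beta_k+\tau X^\top\theta_k),\qquad0<\tau\le1/(\nu\|X\|^2).$$
Here $f$ and $\Omega$ are only required to satisfy the assumptions of Section 2.

**Proposition 4.** *Proximal gradient descent is $2$-stable. Moreover, for $1\le s\le k$ and $t\ge0$,*
$$\|\theta_{k+t}-\theta_k\|^2\le\nu\,\frac ts\,(P_{k-s}-P_k).$$
*In particular, $\mathcal B(\theta_k,r_k)$ contains $\theta_k,\dots,\theta_{k+2s}$.*

*Proof.* By [1, Lemma 2.3], $P_{i+1}\le P(u)+\frac1{2\tau}(\|\beta_i-u\|^2-\|\beta_{i+1}-u\|^2)$ for all $u$. Take $u=(\beta_k+\beta_l)/2$ and sum over $k\le i<l$. The distances cancel and $(P_i)$ is nonincreasing, so $P_l\le P(u)$. Applying (1) twice at $Xu$ gives
$$P(u)\le\tfrac12(P_k+P_l)-\tfrac1{8\nu}\|\theta_k-\theta_l\|^2.$$
This proves $2$-stability.

Now put $d_i=\beta_i-\beta_{i-1}$, $\delta_i=\theta_i-\theta_{i-1}$ and $v_i=d_i+\tau X^\top\delta_i$. The proximal map is nonexpansive, and (1) implies $\langle Xd_i,\delta_i\rangle\le-\|\delta_i\|^2/\nu$. Hence
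$$\|d_{i+1}\|^2\le\|v_i\|^2\le\|d_i\|^2-\tfrac\tau\nu\|\delta_i\|^2 .$$
From (1) and $X^\top\theta_{i-1}-d_i/\tau\in\partial\Omega(\beta_i)$, we get the refined descent inequality (see also [15])
$$P_{i-1}-P_i\ge\frac{\|d_i\|^2}\tau+\langle Xd_i,\delta_i\rangle+\frac{\|\delta_i\|^2}{2\nu}\ge\frac{\|d_i\|^2+\|v_i\|^2}{2\tau}\ge\frac{\|d_{i+1}\|^2}\tau .$$
Together these give
$$\sum_{i>k}\|\delta_i\|^2\le\frac\nu\tau\|d_{k+1}\|^2\le\frac\nu s(P_{k-s}-P_k),$$
and Cauchy–Schwarz concludes. ∎

The horizon $2s$ cannot be replaced by $7s$. For $P(\beta)=\beta^2/2$ and $(1-\tau)^{2s}=4/5$, we have $r_k=|\theta_k|/2$ and $|\theta_{k+7s}|<|\theta_k|/2$.

**Screening with an expiry date.** At $k=2,4,8,\dots$, run the test (2) with $s=k/2$. Freeze until iteration $2k$ every group that passes the test and currently equals $\beta_g^\star$. By Proposition 4, proximal gradient descent would have left these groups at $\beta_g^\star$. The iterates are therefore unchanged, and no post-processing is needed. StingyCD [5] also skips null updates exactly, by monitoring the residual at every step. Here the period of validity is known in advance.

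Let $\hat\theta=-\nabla f(X\hat\beta)$. By (1), $\|\theta_k-\hat\theta\|^2\le2\nu\mathcal E_k$, so the sphere lies in $\mathcal B(\hat\theta,2\sqrt{\nu\mathcal E_{k/2}})$. As in [13], let $2\delta_{\mathcal Z}$ be the supremum of the radii of balls around $\hat\theta$ that screen all non-active groups. These groups all pass the test once $\nu\mathcal E_{k/2}<\delta_{\mathcal Z}^2$. By the rate $\mathcal E_k\le\|\beta_0-\hat\beta\|^2/(2\tau k)$ of [1], this holds for
$$k>\frac{\nu\|\beta_0-\hat\beta\|^2}{\tau\,\delta_{\mathcal Z}^2}.$$
For a $1/k$ rate, the bounds of [13] for safe identification are of order $\delta_{\mathcal Z}^{-4}$, or $\delta_{\mathcal Z}^{-2}$ under additional regularity assumptions. The expiring rule needs no such assumptions, but it certifies the coming iterates rather than the solution.

## 6 Conclusion

The observed decrease of the objective controls the dual iterates of every working set method when the penalty is polyhedral and the loss is smooth and strongly convex. For curved norms, the trivial bound is sharp up to an absolute factor. Unlike the Gap Safe sphere, the aggressive sphere thus depends on the geometry of the penalty and on the solver. With proximal gradient descent it can always be used without loss.

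Two cases remain open. We do not know whether a uniform constant exists for arbitrary convex penalties that are separable over single coordinates. Nor do we know what happens for norms that are neither polyhedral nor curved, such as those with a countably infinite set of extreme points.
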